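\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\im}{\operatorname{im}}

\title{Low Rank, No Rule: The Least Active Dimension of a Lookup Table}
\author{Claude}
\date{Autonomous unpublished manuscript}

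\begin{document}
\maketitle

\begin{abstract}
The active dimension of an implementation is the number of independent ways in which its predictions can move to first order. L\v{z}i\v{c}a\v{r} showed that it is $p^2(p-1)$ for a lookup chart of modular addition and $p-1$ for a shared chart. We ask how much of this gap survives when no chart is imposed and every weight of a tanh network may vary. Every binary $p\times p$ table has an exact implementation of active dimension $O(p^{3/2})$ with one hidden layer, at most $p+2$ with two, and exactly $2$ with three. For almost all tables, the first two bounds are optimal up to a factor $O(\log p)$, at any width. The lower bound for one hidden layer allows arbitrary real weights; the one for two allows readout weights of total size up to $e^{p^3}$. The exponent $3/2$ comes from an identity that writes differences of tanh values as quadratics in their derivatives. With $p$ labels, no untied network goes below $p(p-1)$, and three hidden layers attain this value for every table. The factor $p^2$ for modular addition thus shrinks to exactly $p$, and a random table gets the same saving.
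\end{abstract}

\section{Introduction}

Suppose a network answers $p^2$ yes-or-no questions, one for each pair of tokens. We let all of its weights vary and find that its answers can move in far fewer than $p^2$ directions. It is tempting to conclude that the network uses a rule, since separately stored answers ought to move separately. This paper determines how few directions are needed before that conclusion has any force.

The number of directions is the \emph{active dimension} of L\v{z}i\v{c}a\v{r} \cite{source}. That work computes it by counting orbits when a symmetry is imposed on the perturbations. It also measures it in an unrestricted two-hidden-layer tanh network on one-hot pairs, and finds the full lookup value in every run. Two questions remain. Can some other weight setting of such a network reach the shared value? And can a table with no structure have small active dimension too? Both concern the \emph{least} active dimension among all exact implementations of a table.

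\paragraph{A running example.}
Take $a,b\in\mathbb Z_p$ and two labels. The lookup chart has dimension $p^2$. If the label depends only on $a+b$, sharing along $(a,b)\mapsto(a+t,b-t)$ gives the orbit count $2p-p=p$. Now fill the table with independent coin flips. One hidden layer can reproduce it with active dimension $p^{3/2+o(1)}$, and no less. Two hidden layers need at most $p+2$, essentially the value for the cyclic rule. Three need only $2$.

\paragraph{Main contributions.}
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{A low-rank shallow memorizer.} An explicit network with $p+O(\sqrt p)$ neurons stores any $p^2$ bits with active dimension $O(p^{3/2})$ (Theorem~\ref{thm:upper}).
\item \textbf{A matching lower bound.} One-hidden-layer networks of active dimension at most $r$ produce at most $\exp(O(r\sqrt p\log p))$ labelings, whatever their widths and weights (Theorem~\ref{thm:count}). Standard arguments only place the least active dimension of a random table between $\Omega(p/\log p)$ and $p^2$.
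\item \textbf{The exponent at every other depth.} With $k$ labels, the answer is $kp$ for two hidden layers, up to a logarithm and under a mild bound on the readout. It is exactly $k(k-1)$ for three or more (Theorem~\ref{thm:main}). For binary tables and at least three hidden layers, we also find all possible tangent images (Proposition~\ref{prop:images}).
\end{itemize}

\paragraph{Why the least dimension?}
Small rank is evidence of structure only if unstructured tables cannot have it. The minimum over implementations is therefore the baseline against which a measured rank must be read. Our results do not contradict \cite{source}, which compares externally specified charts. They show how far that comparison can be extended once the specification is dropped.

\section{Tables and untied networks}
\label{sec:setup}

Let $2\le k\le p$ and $\cX=[p]\times[p]$. We call $a$ the row and $b$ the column of the input $(a,b)$. Logits lie in $Q=\R^k/\Span\{\one\}$, and $\cL=Q^{\cX}$. A \emph{table} is a surjection $f:\cX\to[k]$. For a fixed $\beta>0$, its softened logits are
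\[
 z_f(x)=\beta\,[e_{f(x)}]\in Q .
\]
For $f(a,b)=a+b \bmod p$ this is the target used in \cite{source}.

Write $\sigma=\tanh$. A \emph{network} takes the concatenated one-hot encodings of $a$ and $b$, applies $L$ fully connected $\sigma$-layers with biases, and ends in an affine readout. No weights are tied. After absorbing its bias, a first-layer neuron is $\sigma(u_a+w_b)$ with $u,w\in\R^p$ arbitrary. Let $F_\ell\subseteq\R^\cX$ be the span of the constant function and the activations in layer $\ell$. Parameters $\theta$ give logits $z_\theta\in\cL$, and $\theta$ \emph{implements} $f$ if $z_\theta=z_f$.

\begin{definition}[Least active dimension]
The \emph{tangent image} at $\theta$ is $T(\theta)=\im D_\theta z_\theta\subseteq\cL$, and the \emph{active dimension} is $r(\theta)=\dim T(\theta)$. We write $r_L(f)$ for the minimum of $r(\theta)$ over all implementations of $f$ with $L$ hidden layers of any widths.
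\end{definition}

At an implementation, $r(\theta)$ is the rank of the Fisher matrix and of the KL Hessian \cite[Lemma 3.1]{source}. We use the same terms for \emph{scalar} networks $\zeta:\cX\to\R$. When $k=2$, the contrast $z_1-z_2$ identifies $Q$ with $\R$, networks with scalar networks, and $z_f$ with $\beta s$ for a sign table $s\in\{\pm1\}^\cX$.

Call an implementation \emph{moderate} if the absolute values of its readout weights sum to at most $\beta e^{p^3}$. Its other parameters are unrestricted. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\begin{theorem}[Least active dimension at every depth]
\label{thm:main}
Let $p$ be sufficiently large and $2\le k\le p$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Every table $f$ satisfies
\[
 r_1(f)\le C(kp^{3/2}+k^2p),\qquad r_2(f)\le 3k(p+1),\qquad r_L(f)=k(k-1)\quad(L\ge3).
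\]
If $k=2$, then $r_2(f)\le p+2$. Both bounds on $r_2$ are attained by moderate implementations.
\item For all but an $e^{-cp^2}$ fraction of tables,
\[
 r_1(f)\ge \frac{c\,p^{3/2}}{\log p},
\]
and every moderate implementation with two hidden layers has $r(\theta)\ge c\,kp/\log p$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:main} displays the binary case. Sections~\ref{sec:floor}--\ref{sec:deep} supply the ingredients, and Appendix~\ref{app:main} assembles them.

\begin{table}[htbp]
\centering
\caption{Least active dimension of a binary $p\times p$ table. For comparison, the lookup chart has dimension $p^2$ and the shared chart of the running example has dimension $p$.}
\label{tab:main}
\begin{tabular}{cll}
\toprule
Hidden layers & Upper bound, every table & Lower bound, almost every table\\
\midrule
$1$ & $(8+o(1))\,p^{3/2}$ & $c\,p^{3/2}/\log p$\\
$2$ & $p+2$ & $c\,p/\log p$ (moderate readout)\\
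$\ge3$ & $2$ & $2$\\
\bottomrule
\end{tabular}
\end{table}

\section{A floor at every depth: the readout}
\label{sec:floor}

Let $\Lambda_f=\{g\circ f: g\in Q^{[k]}\}\subseteq\cL$ be the space of logit changes that depend on the input only through its label. Its dimension is $k(k-1)$.

\begin{lemma}[Unavoidable directions]
\label{lem:floor}
If $\theta$ implements $f$ with $L$ hidden layers, then $T(\theta)\supseteq F_L\otimes Q\supseteq\Lambda_f$. Hence
\[
 r(\theta)\ge(k-1)\dim F_L\ge k(k-1).
\]
If $L\ge2$, then also $r(\theta)\ge(k-1)\dim F_{L-1}$.
\end{lemma}

\paragraph{Interpreting the lemma.}
Each independent feature in the last two hidden layers costs active dimension. The lemma places no such cost on earlier layers. This is why three hidden layers will behave differently from two.

\begin{proof}
The readout derivatives span $F_L\otimes Q$. The space $F_L$ contains $1$ and the logit contrasts $\beta(\one[f=y]-\one[f=y'])$. It therefore contains every $\one[f=y]$, which proves the first claim.

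The differences $z_f(x)-z_f(x')$ span $Q$, so some $k-1$ last-layer neurons have readout vectors $v_i$ that are independent in $Q$. Let $t_i$ be their preactivations. Varying the incoming weights and bias of neuron $i$ gives every direction $\sigma'(t_i)\phi\otimes[v_i]$ with $\phi\in F_{L-1}$. Since $\sigma'>0$, these directions form a space of dimension $\dim F_{L-1}$. The sum of the $k-1$ spaces is direct.
\end{proof}

\section{One hidden layer: \texorpdfstring{$p^2$ bits in $p^{3/2}$ directions}{a low-rank memorizer}}
\label{sec:upper}

Consider a scalar network and the slopes of its neurons:
\[
 \zeta=v_0+\sum_j v_jh_j,\qquad h_j(a,b)=\sigma(u_{ja}+w_{jb}),\qquad \dot h_j(a,b)=\sigma'(u_{ja}+w_{jb}).
\]
Define the row and column \emph{slope spaces}
\[
 R_a=\Span\{\dot h_j(a,\cdot):v_j\ne0\},\qquad R^b=\Span\{\dot h_j(\cdot,b):v_j\ne0\}.
\]
The derivatives in the weights $u_{ja}$ span a copy of $R_a$ supported on row $a$. Those in the weights $w_{jb}$ span a copy of $R^b$ supported on column $b$. The readout derivatives span $F_1$. The active dimension is thus at least each of
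\begin{equation}
 \sum_a\dim R_a,\qquad \sum_b\dim R^b,\qquad \dim F_1,
 \label{eq:three}
\end{equation}
and at most their sum. To make it small, we want neurons whose values span much more than their slopes do.

\begin{lemma}[Quadratic value, affine slope]
\label{lem:gadget}
Let $\sigma(\alpha)=1/\sqrt2$ and $\sigma(\omega)=\sqrt{2/3}$. For $s\in\{\pm1\}$ and $d\in\{-1,0,1\}$,
\[
 \sqrt2\,\sigma(\alpha s+\omega d)=s\Big(1-\frac{d^2}{2}\Big)+\frac{\sqrt3}{2}\,d,
 \qquad
 \sigma'(\alpha s+\omega d)=\frac12-\frac{\sqrt3}{4}\,sd .
\]
\end{lemma}

\begin{proof}
The addition formula gives $\sigma(\alpha\pm\omega)=(\sqrt2\pm\sqrt6)/4$. Together with $\sigma'=1-\sigma^2$, this verifies the three cases with $s=1$. The others follow because $\sigma$ is odd.
\end{proof}

\begin{theorem}[Shallow memorization at low rank]
\label{thm:upper}
Let $n=\lceil\sqrt p\,\rceil$. Every $s\in\{\pm1\}^\cX$ is the exact output of a scalar network with one hidden layer of at most $p+2n+2$ neurons, whose hidden-layer derivatives span at most $(8n+4)p$ dimensions. Its active dimension is at most $(8+o(1))p^{3/2}$.
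\end{theorem}

\begin{proof}[Proof sketch]
Place the columns in an $n\times n$ grid, writing $b=(b_1,b_2)$. For each column $j$, use the neuron
\begin{equation}
 h_j(a,b)=\sigma\big(\alpha\,s(a,j)+\omega\,d_j(b)\big),\qquad d_j(b)=\one[b_1=j_1]-\one[b_2=j_2].
 \label{eq:neuron}
\end{equation}
Its value involves $d_j^2$, whose cross term singles out $b=j$. Its slope involves only $d_j$, and all the $d_j$ lie in one space of dimension at most $2n$. This bounds the row slope spaces. In any one column, fewer than $2n$ neurons have nonconstant slope, which bounds the column slope spaces. Another $2n+2$ neurons cancel the unwanted terms in the sum of the $h_j$. Appendix~\ref{app:upper} has the details.
\end{proof}

\begin{remark}[Discrete labels and the activation both matter]
By Sard's theorem, applied to each of the countably many architectures, almost every $z\in\cL$ has only full-rank implementations. Theorem~\ref{thm:upper} therefore fails for generic real tables. It also fails for the activation $t^2$. In that case every $R_a+\Span\{1\}$ equals $V=\Span\{1,w_j:v_j\ne0\}$, and the rows of $\zeta$ lie in $V+\Span\{\sum_jv_jw_j^2\}$. The active dimension is then at least $p(\rank\zeta-2)$, which is $p^2-2p$ for a nonsingular table.
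\end{remark}

\section{Can one hidden layer do better?}
\label{sec:lower}

In the construction, about $\sqrt p$ slopes per row support $p$ independent values. For tanh this quadratic gain is the largest possible, by the following elementary identity.

\begin{lemma}[Differences are quadratic in slopes]
\label{lem:identity}
For real $t,t'$ and $\delta=t-t'$,
\[
 \sigma(t)-\sigma(t')=\frac{\tanh\delta}{2}\Big(\sigma'(t)+\sigma'(t')+\sinh^2\!\delta\;\sigma'(t)\,\sigma'(t')\Big).
\]
\end{lemma}

\begin{proof}
Squaring $\cosh t\cosh t'-\cosh\delta=\sinh t\sinh t'$ gives
\[
 2\cosh\delta\,\cosh t\cosh t'=\cosh^2t+\cosh^2t'+\sinh^2\delta .
\]
Multiply by $\tanh\delta/(2\cosh^2t\cosh^2t')$ and use $\sigma(t)-\sigma(t')=\sinh\delta/(\cosh t\cosh t')$.
\end{proof}

The preactivations of a neuron in two rows differ by a constant, so the coefficients in this identity do not depend on the column. The identity alone is not enough for a lower bound, because the slope spaces could themselves encode the table. The main work is to describe them cheaply.

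\begin{theorem}[Counting labelings by active dimension]
\label{thm:count}
Let $p\ge2$ and $r\ge1$. Consider the scalar one-hidden-layer networks $\zeta$, of any width and with any real weights, that have active dimension at most $r$ and vanish nowhere on $\cX$. They produce at most
\[
 \exp\big(C\,r\sqrt p\,\log p\big)
\]
distinct sign tables $\sign\zeta$.
\end{theorem}

\begin{proof}[Proof sketch]
Fewer than $r$ neurons suffice to express $\zeta$. Sample about $\sqrt p$ rows and record their slope spaces, using $O(r\sqrt p)$ real numbers. If $u_j$ takes two values on the sample, then $O(\sqrt p)$ coordinates in those spaces determine all of $w_j$. Otherwise $u_j$ is constant outside about $\sqrt p$ rows on average. So each neuron has a short description on one side.

The other side need not be described in full. For neurons of the first kind, Lemma~\ref{lem:identity} writes their total contribution to row $a$, relative to a reference row $a_0$, with about $\dim R_a\cdot\dim R_{a_0}$ coefficients. Columns play the same role for the second kind. Apart from a few rows stored directly, the output becomes a rational function of $O(r\sqrt p)$ variables, and Warren's theorem counts its signs. Appendix~\ref{app:count} gives the complete proof.
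\end{proof}

By Theorem~\ref{thm:upper}, the factor $\sqrt p\log p$ cannot be replaced by $o(\sqrt p)$. The count also gives a generalization bound that involves neither width nor norm. Draw $N$ independent examples from any distribution on $\cX\times\{\pm1\}$. By Hoeffding's inequality and a union bound over labelings and over $r$, with probability $1-\varepsilon$ every such classifier has training and test errors within
\[
 C\sqrt{\big(r(\theta)\sqrt p\log p+\log(1/\varepsilon)\big)/N}
\]
of each other. Here $r(\theta)$ is computed on all of $\cX$, which requires no labels.

\section{Deeper networks: hiding the table from the Jacobian}
\label{sec:deep}

With more layers, a network can compute a numerical code $t(x)$ for the label and then apply a decoder $g$ whose derivative vanishes at every code. Each parameter that acts only through $t$ then has zero derivative. Only the decoder's own parameters remain active.

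\begin{proposition}[Flat decoders]
\label{prop:flat}
Every table $f$ has an implementation with two hidden layers and $r(\theta)\le3k(p+1)$, which is moderate for large $p$. For each $L\ge3$, it has an implementation with $L$ hidden layers and $T(\theta)=\Lambda_f$.
\end{proposition}

\begin{proposition}[All binary tangent images]
\label{prop:images}
Let $k=2$ and $z_f=\beta s$. There is an implementation with two hidden layers and $r(\theta)\le p+2$, which is moderate for large $p$. For $L\ge3$, a subspace $S\subseteq\R^\cX$ is the tangent image of an implementation with $L$ hidden layers if and only if it contains $1$ and $s$.
\end{proposition}

Both are proved in Appendix~\ref{app:flat}. In \cite[Corollary 3.2]{source}, an arbitrary tangent image is obtained by defining an affine chart for the purpose. Proposition~\ref{prop:images} obtains nearly the same freedom from ordinary networks with all parameters free.

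With two hidden layers, the decoder reads the wide layer directly, and Lemma~\ref{lem:floor} charges for both layers. The following count shows that they cannot both be small.

\begin{proposition}[Counting with two hidden layers]
\label{prop:count2}
Let $1\le m\le p$ and $B\ge3$. Consider the scalar two-hidden-layer networks with $\dim F_1,\dim F_2\le m$, readout weights of $\ell^1$ norm at most $B$, and $|\zeta|\ge1$ on $\cX$. They produce at most $\exp\big(Cmp(\log p+\log\log B)\big)$ sign tables.
\end{proposition}

\begin{proof}[Proof sketch]
Prune both layers to $m$ neurons, replace the second activation by a piecewise rational approximation, and count signs. See Appendix~\ref{app:count2}.
\end{proof}

\section{Modular addition: the shared rule versus an arbitrary table}
\label{sec:modular}

\begin{corollary}[The attainable gap is $p$]
\label{cor:modular}
Let $k=p$ and $f(a,b)=a+b\bmod p$. Then $p(p-1)\le r_L(f)\le6p^2$ for every $L\ge1$, with equality on the left for $L\ge3$. For $L\ge2$, the same statements hold for every table with $p$ labels.
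\end{corollary}

\begin{proof}
Lemma~\ref{lem:floor} and Proposition~\ref{prop:flat} give everything except the upper bound for $L=1$. The integer $a+b$ takes $2p-1$ values, so by Lemma~\ref{lem:hermite} one hidden layer of $2p-2$ neurons implements $f$. Its active dimension is at most $2p(2p-2)+(2p-1)(p-1)\le6p^2$.
\end{proof}

The shared value $p-1$ is therefore out of reach for untied networks at every width and depth. The best improvement on the lookup value $p^2(p-1)$ is a factor of exactly $p$. At the depth used in the experiments of \cite{source}, the least active dimensions of modular addition and of any other table differ by a factor of at most $3+o(1)$. With one more hidden layer they are equal.

\section{Related work}

\paragraph{Jacobian rank as complexity.}
The active dimension of an unrestricted network is the batch functional dimension of Grigsby, Lindsey, Meyerhoff and Wu \cite{glmw}. It has been studied for ReLU networks as a regularity measure \cite{bmb} and compared with a local pseudodimension \cite{gl}. Oymak et al.\ \cite{oymak} use approximate low rank of the Jacobian to analyze gradient descent. Minimizing rank over all implementations of a function is due to Zhang, Zhang, Zhang and Bai \cite{zhang}, who call the result its model rank and compute it for one-hidden-layer tanh networks on $\R^d$. Grohs and Tr\"odler \cite{gt} prove that deep tanh networks with $P$ parameters have rank $P$ at every regular parameter, already on $2P+1$ generic inputs. Our constructions instead use linear dependencies that exist on the finite grid of token pairs. We know of no earlier bounds that determine the least rank of a typical table there.

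\paragraph{Memorization.}
Capacity results for smooth activations often proceed by showing that a Jacobian is surjective \cite{mt}, whereas we need interpolants of very deficient rank. Vardi, Yehudai and Shamir \cite{vys} memorize $N$ separated points with $\widetilde O(\sqrt N)$ ReLU parameters, apart from an input projection, using depth that grows with $N$. Our networks have constant depth and $\Omega(p^2)$ parameters, so their low rank does not come from a small parameter count. Wen, Li and Ma \cite{wlm} show that minimizers of the Hessian trace can also memorize.

\paragraph{Sign patterns.}
The counting tool is Warren's theorem \cite{warren}, in the form given by Goldberg and Jerrum \cite{gj}. The substitution that makes a sigmoid layer on discrete inputs rational is due to Bartlett and Williamson \cite{bw}. Applied after pruning to $r$ neurons, it gives $\exp(O(rp\log p))$ labelings. Theorem~\ref{thm:count} saves a factor $\sqrt p$ in the exponent. Its sampling step is a standard hitting-set argument; the new part is the encoding by slope spaces.

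\paragraph{Flat maps and singular learning theory.}
Suppressing derivatives with a flat downstream map is a familiar idea. It appears as gradient masking \cite{acw}, as error correction in \cite{mtr}, and in the protected directions of \cite{source}. Section~\ref{sec:deep} uses this idea and accounts for the decoder's own parameters. Cullen et al.\ \cite{cullen} relate learning coefficients of quadratic networks on modular addition to Jacobian ranks at generic solutions.

\section{Limitations}

A factor $\log p$ separates the upper and lower bounds for one and two hidden layers. With one hidden layer, the exponent is settled for fixed $k$, but not when $k$ grows like a power of $p$. The two-layer bound $ckp/\log p$ is proved only for moderate readouts. Theorem~\ref{thm:count} uses identities specific to tanh and its affine rescalings, such as the logistic function.

The constructions are special weight settings, and we do not claim that training finds them. The local learning coefficient is at least $r(\theta)/2$ \cite[Section 8]{source}, so our lower bounds carry over to it. Our upper bounds do not, since directions that are inactive to first order may contribute at higher order.

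\section{Conclusion}

How much a small active dimension says about a table depends on the depth of the network. With one hidden layer, a value well below $p^{3/2}/\log p$ excludes almost all binary tables, while a value of about $8p^{3/2}$ excludes none. With two hidden layers, the threshold falls to about $p$, the orbit count of a cyclic rule. With three, every table attains the same minimum. For such networks, the externally specified chart in \cite{source} cannot be replaced by a rank measurement.

\appendix

\section{Proof of the shallow memorization theorem}
\label{app:upper}

\begin{lemma}[One neuron per column set]
\label{lem:block}
Let $B_1,\dots,B_m\subseteq[p]$ and $g_0,\dots,g_m:[p]\to\R$. The function
\[
 (a,b)\mapsto g_0(b)+\sum_{i=1}^m g_i(a)\one[b\in B_i]
\]
is a linear combination of $m+2$ first-layer neurons. In particular, every function $\cX\to\R$ is a linear combination of $p+1$ of them.
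\end{lemma}

\begin{proof}
The function $\psi(t)=\sigma(t+1)-\sigma(t)$ is continuous and nonconstant. Let $\gamma$ be an interior point of its range. Fix $i\ge1$. For large $v$ we can choose $u_a$ with $\psi(u_a)=\gamma+g_i(a)/v$ for all $a$. Then
\[
 v\,\sigma\big(u_a+\one[b\in B_i]\big)=g_i(a)\one[b\in B_i]+v\,\sigma(u_a)+v\gamma\,\one[b\in B_i].
\]
After summing over $i$, it remains to add one function of $a$ and one function of $b$. Each takes a single neuron, since $g=v\,\sigma(\sigma^{-1}(g/v))$ whenever $v>\max|g|$. For the last claim, take $B_i=\{i\}$ for $i\le p-1$ and $B_p=[p]$. The term for $B_p$ is a function of $a$ alone and needs no neuron of its own.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix an injection $b\mapsto(b_1,b_2)$ from $[p]$ into $[n]^2$. Let $A\subseteq\R^p$ be spanned by the $2n$ indicators $\one[b_1=i]$ and $\one[b_2=i]$ for $i\in[n]$. It contains the constants and every $d_j$. Since
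\[
 d_j(b)^2=\one[b_1=j_1]+\one[b_2=j_2]-2\cdot\one[b=j],
\]
Lemma~\ref{lem:gadget} shows that, for each $a$, the neurons in \eqref{eq:neuron} satisfy
\[
 \sqrt2\,h_j(a,\cdot)\in s(a,j)\,\one[\,\cdot=j\,]+A .
\]
Thus every row of $E=s-\sqrt2\sum_{j=1}^p h_j$ lies in $A$. By Lemma~\ref{lem:block} with $m=2n$, the function $E$ is a combination of $2n+2$ further neurons. The resulting network computes $s$ exactly.

The $p$ main neurons have slopes
\[
 \dot h_j(a,b)=\tfrac12-\tfrac{\sqrt3}{4}\,s(a,j)\,d_j(b).
\]
For fixed $a$, these lie in $A$, so the derivatives in their row weights span at most $2np$ dimensions. For fixed $b$, they lie in the span of $1$ and the columns $s(\cdot,j)$ with $d_j(b)\ne0$. There are at most $2n-2$ such $j$, so the derivatives in their column weights also span at most $2np$ dimensions. Each correcting neuron adds at most $2p$. A bias derivative is a sum of row-weight derivatives and adds nothing. The total is at most $4np+2p(2n+2)=(8n+4)p$. The readout adds at most $p+2n+3$.
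\end{proof}

\section{Proof of the one-layer counting theorem}
\label{app:count}

We use Warren's theorem in the following form \cite{warren,gj}: if $N\ge n$, then $N$ real polynomials of degree at most $\Delta\ge1$ in $n$ variables take at most $(8e\Delta N/n)^n$ sign vectors in $\{-,0,+\}^N$. When $N<n$ there are at most $3^N$ sign vectors. In both cases,
\begin{equation}
 \#\{\text{sign vectors}\}\le(8e\Delta N)^n .
 \label{eq:warren}
\end{equation}

\paragraph{Reductions.}
If some $v_j\ne0$ with $j\ge1$, then every $R_a$ is nonzero and the active dimension is at least $p$. So only constant outputs occur when $r<p$. If $r>p^{3/2}/2$, the trivial count $2^{p^2}$ suffices. We therefore assume $p\le r\le p^{3/2}/2$, which forces $p\ge4$.

Fix a network $\zeta$ as in the theorem. Each quantity in \eqref{eq:three} is at most $r$. Among the neurons with $v_j\ne0$, choose a set $J$ that is maximal subject to $\{1\}\cup\{h_j:j\in J\}$ being independent. Then $|J|<r$, and
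\[
 \zeta=v'_0+\sum_{j\in J}v'_jh_j
\]
for some coefficients $v'_j$. Number these neurons $1,\dots,|J|$. We keep the slope spaces of the original network, which contain the slopes of every $j\in J$.

Let $I=\{a:\dim R_a\le\sqrt p\}$. At most $r/\sqrt p\le p/2$ rows lie outside $I$. They contain at most $r\sqrt p$ entries, whose signs we record directly at the cost of a factor $2^{r\sqrt p}$. It remains to count the signs on $I\times[p]$.

Choose a row $a_0$ and a column $b_0$ with
\[
 \dim R_{a_0},\ \dim R^{b_0}\le r/p\le\sqrt p/2 .
\]
In particular $a_0\in I$. By moving a constant from $u_j$ to $w_j$, assume $u_{ja_0}=0$. Put $U_{ja}=e^{2u_{ja}}$ and $W_{jb}=e^{2w_{jb}}$, so that
\begin{equation}
 \dot h_j(a,b)=\frac{4U_{ja}W_{jb}}{(1+U_{ja}W_{jb})^2},
 \qquad
 \frac{4}{\dot h_j(a,b)}-2=U_{ja}W_{jb}+\frac1{U_{ja}W_{jb}} .
 \label{eq:slope}
\end{equation}
Whenever $u_{ja}\ne0$, the second equation at rows $a$ and $a_0$ gives
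\begin{equation}
 W_{jb}=\frac{U_{ja}\big(4/\dot h_j(a,b)-2\big)-\big(4/\dot h_j(a_0,b)-2\big)}{U_{ja}^2-1}.
 \label{eq:recover}
\end{equation}

\paragraph{Choosing a sample of rows.}
Let $D_j=\{a\in I:u_{ja}\ne0\}$. We claim that some $P\subseteq I$ satisfies
\begin{equation}
 p\sum_{a\in P}\dim R_a+\sum_{j\in J:\,D_j\cap P=\emptyset}|D_j|\le5r\sqrt p .
 \label{eq:sample}
\end{equation}
Form $P$ from $K=\lceil\sqrt p\,\rceil$ independent uniform draws from $I$. Since $|I|\ge p/2$, the first term has expectation at most $pKr/|I|\le4r\sqrt p$. The expected contribution of neuron $j$ to the second term is
\[
 |D_j|\big(1-|D_j|/|I|\big)^K\le|D_j|\,e^{-K|D_j|/|I|}\le|I|/K\le\sqrt p .
\]
Summing over $J$ proves the claim. Fix such a $P$.

Let $J_1=\{j\in J:D_j\cap P\ne\emptyset\}$ and $J_2=J\setminus J_1$. For $j\in J_1$, choose $a(j)\in D_j\cap P$. Split the output as $\zeta=\zeta_1+\zeta_2$, where
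\[
 \zeta_1=\sum_{j\in J_1}v'_jh_j,\qquad \zeta_2=v'_0+\sum_{j\in J_2}v'_jh_j .
\]

\paragraph{Encoding $\zeta_1$ by rows.}
We introduce four groups of real variables.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Record the entries of a basis of $R_a$ for each $a\in P\cup\{a_0\}$. By \eqref{eq:sample}, this takes at most $5r\sqrt p+r$ variables.

\item For each $j\in J_1$, record $U_{j,a(j)}$ and the coordinates of $\dot h_j(a(j),\cdot)$ and $\dot h_j(a_0,\cdot)$ in those bases. Both rows lie in $I$, so this takes at most $r(2\sqrt p+1)$ variables. Each entry of these two slope vectors is a quadratic polynomial in the variables. By \eqref{eq:recover}, every $W_{jb}$ with $j\in J_1$ is now a rational function of bounded degree.

\item For each $a\in I$, choose $S_a\subseteq J_1$ so that $\{\dot h_j(a,\cdot):j\in S_a\}$ is a basis of $\Span\{\dot h_j(a,\cdot):j\in J_1\}$. Record $U_{ja}$ for $j\in S_a$. As $|S_a|\le\dim R_a$, this takes at most $r$ variables. Let $\Phi_a$ consist of this basis and the all-ones vector. By \eqref{eq:slope}, each entry of each vector in $\Phi_a$ is a rational function of bounded degree.

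\item Apply Lemma~\ref{lem:identity} with $\delta=u_{ja}$ to every $j\in J_1$ and sum. With entrywise products, this gives
\[
 \zeta_1(a,\cdot)-\zeta_1(a_0,\cdot)\in\Span\{\phi\psi:\phi\in\Phi_a,\ \psi\in\Phi_{a_0}\}.
\]
Record the row $\zeta_1(a_0,\cdot)$ and the coefficients of one such expansion for each $a\in I$. The number of variables is at most
\[
 p+\sum_{a\in I}(\dim R_a+1)(\dim R_{a_0}+1)\le p+(r+p)(\sqrt p/2+1)\le 3r\sqrt p .
\]
\end{enumerate}
For $a\in I$, the entry $\zeta_1(a,b)$ is now a sum of $O(p^2)$ rational functions of bounded degree.

\paragraph{Encoding $\zeta_2$ by columns.}
Here all column vectors are restricted to the rows in $I$.
\begin{enumerate}[label=(\roman*),leftmargin=*,start=5]
\item Record $U_{ja}$ for $j\in J_2$ and $a\in D_j$. By \eqref{eq:sample}, this takes at most $5r\sqrt p$ variables. For all other $a\in I$ we have $U_{ja}=1$.

\item For each column $b$, choose $S^b\subseteq J_2$ indexing a basis of $\Span\{\dot h_j(\cdot,b):j\in J_2\}$. Record $W_{jb}$ for $j\in S^b$. As $|S^b|\le\dim R^b$, this takes at most $r$ variables. Let $\Phi^b$ consist of this basis and the all-ones vector. Its entries are rational of bounded degree by \eqref{eq:slope}.

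\item Lemma~\ref{lem:identity} with $\delta=w_{jb}-w_{jb_0}$ gives
\[
 \zeta_2(\cdot,b)-\zeta_2(\cdot,b_0)\in\Span\{\phi\psi:\phi\in\Phi^b,\ \psi\in\Phi^{b_0}\}.
\]
Record the column $\zeta_2(\cdot,b_0)$ and the coefficients for each $b$. As in (iv), this takes at most $3r\sqrt p$ variables.
\end{enumerate}

\paragraph{Counting.}
Call the following discrete data a \emph{template}: the sets $I,P,J_1,J_2$; the indices $a_0,b_0$ and $a(j)$; the dimensions in (i); the sets $S_a$ and $S^b$; and the sets $D_j$ for $j\in J_2$. A template is a list of $O(r\sqrt p)$ integers between $0$ and $p^2$. There are therefore $\exp(O(r\sqrt p\log p))$ templates.

A template fixes all the formulas above. It writes each entry of $\zeta$ on $I\times[p]$ as a ratio of polynomials of degree $O(p^2)$ in the same $O(r\sqrt p)$ variables. At the values recorded from a network, the denominators are nonzero, because $\dot h_j>0$, $U_{j,a(j)}^2\ne1$ and $1+U_{ja}W_{jb}>0$. The sign of each entry is thus the sign of its numerator times its denominator.

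The recorded variables may satisfy further relations, but ignoring them can only enlarge the set of sign vectors. By \eqref{eq:warren} with $N\le p^2$, each template yields $\exp(O(r\sqrt p\log p))$ sign vectors. Multiplying by the number of templates and by $2^{r\sqrt p}$ proves Theorem~\ref{thm:count}. \qed

\section{Flat decoders and tangent images}
\label{app:flat}

\begin{lemma}[Interpolation by translates]
\label{lem:hermite}
Let $V_m$ be the span of $1$ and the functions $\sigma(t-\frac12\log i)$ for $1\le i<m$. An element of $V_m$ can take any prescribed values at $m$ distinct points. An element of $V_{2k}$ can take any prescribed values and first derivatives at $k$ distinct points. In the second case, suppose the points are $t_y=\frac12\log y$ for $y\in[k]$ and the prescribed data lie in $\{0,1\}$. Then every coefficient has absolute value at most $(2k)!\,(3k)^{8k^2}$.
\end{lemma}

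\begin{proof}
With $X=e^{2t}$, the translates are $1-2i/(X+i)$. Their poles are distinct, so $\dim V_m=m$. Each element of $V_m$ has the form $G(X)/\prod_{i<m}(X+i)$ for a polynomial $G$ of degree less than $m$. If it has $m$ real zeros in $t$, counted with multiplicity, then $G=0$. Both square interpolation systems are therefore invertible.

At $t_y$, the $i$th translate has value $(y-i)/(y+i)$ and derivative $4iy/(y+i)^2$. Multiply the two equations at $t_y$ by $\prod_{i<2k}(y+i)^2$. This gives an invertible integer system of size $2k$ whose entries and right-hand sides are at most $(3k)^{4k}$ in absolute value. Cramer's rule gives the bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Given distinct codes $t_1,\dots,t_k$, apply Lemma~\ref{lem:hermite} to each output coordinate. We obtain a decoder
\[
 g(t)=v_0+\sum_{i=1}^{2k-1}v_i\,\sigma\big(t-\tfrac12\log i\big),\qquad v_i\in\R^k,\qquad g(t_y)=\beta e_y,\qquad g'(t_y)=0 .
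\]
Suppose the function $t(x)=t_{f(x)}$ lies in $F_{L-1}$. Fix one expression for it as an affine combination of the activations in layer $L-1$, and feed this same combination to all $2k-1$ decoder neurons. The network then implements $f$. A parameter $\xi$ in layers $1,\dots,L-1$ affects the output only through that combination, so its derivative is $g'(t(x))\,\partial_\xi t(x)=0$. The readout derivatives lie in $\Lambda_f$. The remaining derivatives have the form
\begin{equation}
 \sigma'\big(t-\tfrac12\log i\big)\,\phi\otimes[v_i],\qquad \phi\in F_{L-1},\quad 1\le i<2k .
 \label{eq:decoder}
\end{equation}

For $L=2$, take $t_y=\frac12\log y$. Lemma~\ref{lem:block} gives a first layer with $t\in F_1$ and $\dim F_1\le p+2$. Hence
\[
 r(\theta)\le k(k-1)+(2k-1)(p+2)\le3k(p+1).
\]
The readout weights have total size at most $2k^2\beta\,(2k)!\,(3k)^{8k^2}$. Since $k\le p$, this is at most $\beta e^{p^3}$ for large $p$.

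For $L\ge3$, choose a first layer whose span contains the real-valued function $f$. Give each of layers $2,\dots,L-1$ a single neuron, computing $\sigma(f)$, $\sigma(\sigma(f))$, and so on. Let $t$ be the last of these activations. It takes distinct values on distinct labels, and $F_{L-1}=\Span\{1,t\}$. Every direction in \eqref{eq:decoder} now lies in $\Lambda_f$. Together with Lemma~\ref{lem:floor}, this gives $T(\theta)=\Lambda_f$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:images}]
Choose $g(t)=v_1\sigma(t)+v_2\sigma(2t)$ with $g(1)=\beta$ and $g'(1)=0$. The determinant of this system is
\[
 2\sigma(1)\sigma'(2)-\sigma(2)\sigma'(1)=\sigma(1)\sigma(2)\Big(\frac4{\sinh4}-\frac2{\sinh2}\Big)\ne0,
\]
so a solution exists with $|v_1|+|v_2|\le C\beta$. As $g$ is odd, $g(\pm1)=\pm\beta$ and $g'(\pm1)=0$.

Suppose $s\in F_{L-1}$, and apply $g$ to $s$ in layer $L$. As before, the earlier parameters have zero derivative. The readout derivatives span $\Span\{1,s\}$. Since $\sigma'$ is even, $\sigma'(s)$ and $\sigma'(2s)$ are positive constants on $\cX$. The derivatives in the incoming weights and biases of layer $L$ therefore span exactly $F_{L-1}$. Thus
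\[
 T(\theta)=F_{L-1}.
\]
For $L=2$, Lemma~\ref{lem:block} gives $r(\theta)\le p+2$.

Now let $L\ge3$, and let $S$ contain $1$ and $s$. Applying Lemma~\ref{lem:block} to a basis of $\R^\cX$ gives a first layer with $F_1=\R^\cX$. Whenever $F_\ell=\R^\cX$, a neuron in the next layer can compute any function $\cX\to(-1,1)$. We may therefore arrange $F_\ell=\R^\cX$ for $\ell\le L-2$ and let layer $L-1$ compute a rescaled basis of $S$. Then $T(\theta)=S$. Conversely, every tangent image contains $\Lambda_f=\Span\{1,s\}$ by Lemma~\ref{lem:floor}.
\end{proof}

\section{Proof of the two-layer count}
\label{app:count2}

\paragraph{Pruning.}
Keep first-layer neurons that form a basis of $F_1$ modulo constants, and rewrite the second-layer preactivations in terms of them. Among the second-layer neurons, choose a basis of $F_2$ modulo constants whose determinant has maximal absolute value. By Cramer's rule, every second-layer neuron is a constant plus a combination of this basis with coefficients in $[-1,1]$. After padding with unused neurons, the same $\zeta$ is computed with $m$ neurons in each layer and readout weights of $\ell^1$ norm at most $mB$.

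\paragraph{Approximation.}
Put $M=\log(3mB)$ and $D=\lceil4M\rceil$. Let $S_D$ and $C_D$ be the degree-$D$ Taylor polynomials of $\sinh$ and $\cosh$ at zero. Define $\widetilde\sigma=S_D/C_D$ on $[-M,M]$ and $\widetilde\sigma(t)=\sign t$ elsewhere. Since $C_D\ge1$ and $|\sigma|\le1$, on $[-M,M]$ we have
\[
 |\widetilde\sigma-\sigma|\le|S_D-\sinh|+|C_D-\cosh|\le\sum_{i>D}\frac{M^i}{i!}\le e^{eM-D}\le e^{-M}.
\]
Outside this interval, the error is at most $2e^{-2M}\le e^{-M}$. Using $\widetilde\sigma$ in the second layer changes $\zeta$ by at most $mBe^{-M}=1/3$, so it preserves all signs.

\paragraph{Counting.}
Take as variables the numbers $U_{ja}=e^{2u_{ja}}$ and $W_{jb}=e^{2w_{jb}}$ and all later weights and biases. There are at most $6mp$ of them. First-layer activations equal $(U_{ja}W_{jb}-1)/(U_{ja}W_{jb}+1)$. Each second-layer preactivation is thus a ratio of polynomials of degree $O(m)$ with positive denominator.

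The signs of $2mp^2$ polynomials of degree $O(m)$ decide which branch of $\widetilde\sigma$ is used at each neuron and input. Once the branches are fixed, each of the $p^2$ outputs is a ratio of polynomials of degree $O(m^2D)$ with positive denominator. Apply \eqref{eq:warren} first to the branches and then to the outputs. The number of sign tables is at most $\exp(O(mp\log(pD)))$. Since $\log D=O(\log p+\log\log B)$, Proposition~\ref{prop:count2} follows. \qed

\section{Proof of the main theorem}
\label{app:main}

\paragraph{Upper bounds.}
For $L\ge2$, part (a) follows from Lemma~\ref{lem:floor} and Propositions~\ref{prop:flat} and~\ref{prop:images}. For $L=1$, put $s_y=2\cdot\one[f=y]-1$ and write
\[
 z_f=\beta[e_k]+\frac\beta2\sum_{y<k}(1+s_y)\,[e_y-e_k].
\]
Compute each $s_y$ with its own copy of the network in Theorem~\ref{thm:upper}. The hidden-layer derivatives of copy $y$ are its scalar derivatives times the fixed vector $\frac\beta2[e_y-e_k]$. Adding the readout directions gives
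\[
 r_1(f)\le(k-1)(8n+4)p+(k-1)\big(1+(k-1)(p+2n+2)\big)\le C(kp^{3/2}+k^2p).
\]

\paragraph{Lower bounds.}
Define $\eta\in\R^k$ by $\eta_y=\lceil k/2\rceil/\lfloor k/2\rfloor$ for $y\le\lfloor k/2\rfloor$ and $\eta_y=-1$ otherwise. Its entries sum to zero, so it is a linear functional on $Q$. Also $1\le|\eta_y|\le2$.

If $\theta$ implements $f$, then $\zeta=\beta^{-1}\eta^\top z_\theta$ is a scalar network with the same hidden layers, and $\zeta(x)=\eta_{f(x)}$. Its tangent image is the image of $T(\theta)$ under $\eta^\top$, applied at each input. Its active dimension is therefore at most $r(\theta)$. If $\theta$ is moderate, the readout weights of $\zeta$ have $\ell^1$ norm at most $B=2e^{p^3}$.

For a uniformly random map $f:\cX\to[k]$, any given sign table equals $\sign\eta_{f(\cdot)}$ with probability at most $(2/3)^{p^2}$. By Theorem~\ref{thm:count}, the probability that $f$ is a table with $r_1(f)\le r$ is at most
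\[
 \exp\big(Cr\sqrt p\log p\big)\,(2/3)^{p^2}.
\]
This is at most $e^{-p^2/4}$ when $r=cp^{3/2}/\log p$ and $c$ is small enough.

Next suppose that $f$ is a table with a moderate two-hidden-layer implementation satisfying $r(\theta)\le ckp/\log p$. Lemma~\ref{lem:floor} gives $\dim F_1,\dim F_2\le m$ with $m=\lfloor2cp/\log p\rfloor$. Since $\log\log B=O(\log p)$, Proposition~\ref{prop:count2} bounds the probability of this event by
\[
 \exp\big(Cmp\log p\big)\,(2/3)^{p^2}\le e^{-p^2/4},
\]
again for small $c$.

Finally, $f$ is surjective with probability at least $1-k(1-1/k)^{p^2}\ge1-pe^{-p}\ge1/2$. Conditioning on this event at most doubles the two probabilities, which proves part (b). \qed

\end{document}
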